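# Experimentation without Counterfactual Neighbourhoods: Minimax Rates for Degree-Balanced Linear Spillovers on Treatment-Dependent Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

When a treatment creates and destroys edges, one experiment reveals only part of the network that a full rollout would produce. Shankar, Sinha and Fiterau (2025) estimate the global average treatment effect in this setting from a known superset of each neighbourhood or a known set of conserved edges. We determine what can be achieved with neither.

Suppose that outcomes are bounded and linear, each edge depends only on the treatment of its source, and the mean edge effect is the same in every degree class. Let the full-rollout network on $n$ units have in-degrees at most $\Delta$, out-degrees at most $D$, and at most a fraction $\iota$ of units without neighbours. For $100\Delta\le D\le n$, we prove that the minimax mean squared error over all designs and estimators is

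$$\max\{\iota^2,\;D/n\}^{1/\Delta}$$

up to absolute constants. The upper bound uses instruments built from the observed number of treated neighbours. The lower bound holds even for deterministic outcomes with one common edge effect. If the condition on edge effects is replaced by anonymous interference, uniform consistency is impossible already at $\Delta=2$.

## 1 INTRODUCTION

Randomized experiments are often run to predict the effect of treating a whole population. Under interference this effect includes spillovers, and estimating it usually calls for the network along which they travel. That network may itself respond to treatment. Access to savings accounts, for example, changes who lends to whom [Comola and Prina, 2021].

Shankar et al. [2025] give two instrumental variable estimators for this problem. Their overcomplete estimator needs a known set containing all potential neighbours of each unit. Their undercomplete estimator needs anonymous interference and known edges that survive every assignment. Both inputs concern assignments that were never run. If the treatment is a product through which strangers meet, neither may be available. *How accurately can the global effect be estimated from the one network that is observed?*

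**Contribution.** We answer this question for bounded linear outcomes and source-driven edges, assuming that the mean edge effect does not vary with the receiver's degree. Baselines may depend on the network arbitrarily. All lower bounds assume $100\Delta\le D\le n$.

1. We construct an estimator that uses no superset, conserved edge, pre-treatment network or baseline outcome. With bounded degrees and no isolated units, its mean squared error is $O(n^{-1/\Delta})$ (Theorem 5.2).
2. No design and estimator improve on its worst-case risk by more than an absolute constant (Theorem 6.1). Without isolated units, uniform consistency is therefore possible exactly when $\Delta=o(\log(n/D))$.
3. For fixed $\Delta$, a fixed Bernoulli design and no isolated units, we find the local minimax rate around every degree distribution (Theorem 6.3). The same estimator attains it. The rate is $D/n$ whenever a fixed fraction of units have the smallest degree.
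4. Anonymous interference cannot replace our condition on edge effects (Proposition 6.4).

## 2 RELATED WORK

**Treatment-Dependent Networks** Besides Shankar et al. [2025], the closest work is Wang et al. [2024]. They use a known treatment-invariant "anchor" subgraph to obtain an unbiased estimator with variance $O(\Delta^3D/n)$. Gao [2024] assumes shared coefficients and builds instruments from a pre-treatment network. This follows Borusyak and Hull [2023], whose recentring requires exposures under counterfactual assignments. Comola and Prina [2021] assume that the networks are conditionally exogenous. Table 1 compares the inputs of the instrument-based methods.

Table 1: Inputs of instrument-based estimators.

| | Network information beyond the observed graph | Spillover coefficients |
|---|---|---|
| Shankar et al., overcomplete | Neighbourhood supersets | Edge-specific |
| Shankar et al., undercomplete; Wang et al. | Conserved edges | Unit-specific |
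| Gao | Predictive pre-treatment network | Common |
| This paper | Degree bounds, few isolated units | Edge-specific, balanced across degrees |

**Unknown Networks and Minimax Theory** Yu et al. [2022] need no network under linear interference, but they use the average baseline outcome. Kandiros et al. [2026] and Karwa and Airoldi [2026] study minimax risk over designs and estimators for a given interference structure. Like Kandiros et al., we apply Le Cam's method with priors adapted to the design. We know of no published minimax lower bound for treatment-dependent networks.

**Inverting Binomial Sampling** Our instruments are the classical alternating weights that invert binomial sampling. Such weights appear in species estimation [Good and Toulmin, 1956] and lossy population recovery [Dvir et al., 2012, Polyanskiy et al., 2017]. Bounding an unidentified component by its mass follows Horowitz and Manski [1995]. The gap we find between pointwise and worst-case rates resembles the one for finite mixtures [Heinrich and Kahn, 2018].

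## 3 NOTATION

There are $n$ units. A design is a distribution for the assignment $Z\in\{0,1\}^n$. The Bernoulli design treats units independently with probability $p\in(0,1)$, and $q=1-p$. For $j\ne i$, let $A_{ij}(z)\in\{0,1\}$ indicate an edge from $j$ to $i$ under assignment $z$. These potential networks are fixed and unknown. We use the edge model of Shankar et al. [2025, Section 5.2].

**Source-Driven Edges**
$$A_{ij}(z)=A_{ij}(z_j).\tag{A1}$$

Let $\mathcal N_i=\{j\neq i:A_{ij}(1)=1\}$ be the neighbourhood of $i$ under full rollout, and let $d_i=|\mathcal N_i|$. Write $\nu_d$ for the fraction of units with $d_i=d$. A unit with $d_i=0$ is *isolated*.

**Bounded Linear Outcomes**
$$|Y_i(z)|\le1,\qquad \mathbb E\,Y_i(z)=b_i+a_iz_i+\sum_{j\ne i}c_{ij}A_{ij}(z_j)z_j.\tag{A2}$$

Here $Y_i(z)$ is a function of $(z_j,U_j)_{j\in\mathcal N_i\cup\{i\}}$, where the noise variables $U_1,\dots,U_n$ are independent of each other and of $Z$. Deterministic outcomes and independent noise are special cases.

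**Degree Bounds**
$$d_i\le\Delta,\qquad |\{i:j\in\mathcal N_i\}|\le D\ \text{ for all }j,\qquad \nu_0\le\iota.\tag{A3}$$

Throughout, $\Delta\ge1$ and $1\le D\le n$ are integers and $\iota\in[0,1]$. Let $s_i=\sum_{j\in\mathcal N_i}c_{ij}$.

**Degree Balance** There is an unknown $c$ such that, for all $d$,
$$\frac1n\sum_{i:\,d_i=d}s_i=c\,d\,\nu_d.\tag{A4}$$

Thus the edges into each degree class have average effect $c$. We set $c=0$ if there are no edges.

*Remark* 3.1. Assumption A4 restricts neither baselines nor direct effects. It allows edge effects that are heterogeneous and correlated with baselines. It neither implies nor follows from anonymous interference, which says that $c_{ij}$ depends only on $i$.

Writing bars for averages over units, the global average treatment effect (GATE) is

$$\tau=\frac1n\sum_i\mathbb E[Y_i(\vec1)-Y_i(\vec0)]=\bar a+\bar s.$$

Under A4, $\tau=\bar a+c\bar d$. By A2, $|\tau|\le 2$ and $|s_i|\le2$, so $|c|\le2$ and $|c|\bar d\le2$.

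The analyst observes $Z$, the outcomes $Y_i=Y_i(Z)$ and the network $A(Z)$. In particular, the number of treated neighbours
$$K_i=\sum_{j\ne i}A_{ij}(Z_j)Z_j=\sum_{j\in\mathcal N_i}Z_j$$
is observed, while $d_i$ is not.

## 4 CHALLENGE AND FORMULATION

Under the Bernoulli design, $K_i\sim\mathrm{Bin}(d_i,p)$. The hidden degree confounds a regression of $Y_i$ on $K_i$, and the centred instrument $K_i-pd_i$ cannot be computed. One could use the whole population as the superset in the overcomplete estimator. Its variance is then $n/(pq)$ even when every outcome equals one.

**An Example** Let $p=1/2$. Suppose two thirds of the units have one neighbour and the rest are isolated. Consider two populations:

- In the first, $c=0$, linked units have baseline $1$, and isolated units have baseline $0$.
- In the second, $c=1$ and the two baselines are exchanged.

In both, $(K_i,Y_i)$ for a random unit is uniform on $\{(1,1),(0,1),(0,0)\}$. Yet the GATEs are $0$ and $2/3$.

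This example needs many isolated units. However, if we add $\Delta$ independent copies of the pair (degree, baseline), the two observed laws still agree and isolated units become exponentially rare. Our lower bound smooths this construction and then removes the isolated units.

**Minimax Risk** Let $\mathcal P(n,\Delta,D,\iota)$ be the class of populations satisfying A1–A4. Define

$$\mathcal R=\inf_{\text{design},\,\hat\tau}\ \sup_{\mathcal P(n,\Delta,D,\iota)}\mathbb E(\hat\tau-\tau)^2,\qquad \sigma^2=\frac Dn,\qquad r=\max\{\iota^2,\sigma^2\}^{1/\Delta}.$$

Note that $\sigma^2\le r\le1$.

## 5 ESTIMATION

This section uses the Bernoulli design. Proofs are in Appendix A.

### 5.1 INSTRUMENTS FROM THE OBSERVED NETWORK

For $0\le k\le\Delta$, define
$$V_k(K)=\binom Kk p^{-k}\Big(-\frac qp\Big)^{K-k},$$
which is zero when $K<k$.

**Proposition 5.1.** *Under A1–A3, $\beta_i=b_i+pa_i+s_i$ lies in $[-1,1]$, and*
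$$\mathbb E\,V_k(K_i)=\mathbb I[d_i=k],\qquad \mathbb E\,V_k(K_i)^2\le(4/p)^\Delta,$$
$$\mathbb E[Y_iV_k(K_i)]=\beta_i\,\mathbb I[d_i=k]-q\,s_i\,\mathbb I[d_i=k+1].$$

The instrument $V_k$ therefore picks up the spillovers of units of degree $k+1$. It is contaminated only by units of degree $k$. Set
$$\hat\nu_k=\frac1n\sum_iV_k(K_i),\qquad \hat m_k=\frac1n\sum_iY_iV_k(K_i),\qquad m_k=\mathbb E\,\hat m_k.$$
Then $\mathbb E\,\hat\nu_k=\nu_k$, and A4 gives
$$|m_k+qc(k+1)\nu_{k+1}|\le\nu_k,\qquad 0\le k<\Delta.\tag{1}$$
Inequality (1) is informative wherever the degree distribution rises steeply. It determines $c$ if $\nu_k=0<\nu_{k+1}$.

### 5.2 ESTIMATOR

Let $\hat c$ be the smallest minimizer over $t\in[-2,2]$ of the convex, piecewise linear function
$$\Phi(t)=\max_{0\le k<\Delta}\Big\{|\hat m_k+qt(k+1)\hat\nu_{k+1}|-\hat\nu_k\Big\}.$$
Put
$$\hat a=\frac1n\sum_iY_i\frac{Z_i-p}{pq},\qquad \hat d=\min\Big\{\Delta,\frac1{np}\sum_iK_i\Big\}.$$
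Our estimator $\hat\tau_{\rm deg}$ is $\hat a+\hat c\,\hat d$ clipped to $[-2,2]$. It uses $p$ and $\Delta$, but not $D$ or $\iota$.

Reading ratios with zero denominator as $+\infty$, define
$$\rho(\nu)=\min\Big\{1,\ \min_{0\le k<\Delta}\frac{\nu_k+\sigma}{\nu_{k+1}}\Big\}.$$

**Theorem 5.2.** *Under A1–A4,*
$$\text{(a)}\quad\mathbb E(\hat\tau_{\rm deg}-\tau)^2\le\frac{C\,r}{pq^2},\qquad\qquad\text{(b)}\quad\mathbb E(\hat\tau_{\rm deg}-\tau)^2\le C_{\Delta,p}\,\rho(\nu)^2,$$
*where $C$ is absolute and $C_{\Delta,p}$ depends only on $\Delta$ and $p$.*

*Remark* 5.3. Suppose no unit is isolated and a fraction $\alpha$ have the smallest degree. Then (b) gives mean squared error at most $C_{\Delta,p}D/(n\alpha^2)$. The smallest degree need not be known.

## 6 LOWER BOUNDS

The results of this section hold even if the all-control network $A(\vec0)$ is known before the experiment is designed.

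### 6.1 ALL DESIGNS AND ESTIMATORS

**Theorem 6.1.** *Let $100\Delta\le D\le n$. For every design and estimator,*
$$\sup_{\mathcal P(n,\Delta,D,\iota)}\mathbb E(\hat\tau-\tau)^2\ge c_0\,r,$$
*where $c_0>0$ is absolute. This remains true when the supremum is restricted to deterministic outcomes with no direct effects and all $c_{ij}$ equal.*

Combining this with Theorem 5.2(a) gives the minimax rate.

**Corollary 6.2.** *For $100\Delta\le D\le n$,*
$$\mathcal R\asymp\max\{\iota^2,D/n\}^{1/\Delta}$$
*with absolute constants. The rate is attained by $\hat\tau_{\rm deg}$ with $p=1/2$.*

With bounded degrees and no isolated units, known conserved edges give risk $O(1/n)$ under a common edge effect [Wang et al., 2024]. Without such edges the optimal exponent falls from $1$ to $1/\Delta$. A fraction $\iota$ of isolated units leaves a worst-case error of order $\iota^{1/\Delta}$, however large $n$ is.

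### 6.2 EVERY DEGREE DISTRIBUTION

For a probability vector $\nu$ on $\{1,\dots,\Delta\}$, set $\nu_0=0$. Let $\mathcal P(\nu)$ consist of the populations in $\mathcal P(n,\Delta,D,0)$ whose degree distribution $\nu'$ satisfies $\|\nu'-\nu\|_\infty\le10\sigma$.

**Theorem 6.3.** *Let $100\Delta\le D\le n$ and $n\ge36/q^2$. Under the Bernoulli design, for every such $\nu$,*
$$\inf_{\hat\tau}\sup_{\mathcal P(\nu)}\mathbb E(\hat\tau-\tau)^2\asymp\rho(\nu)^2,$$
*with constants depending only on $\Delta$ and $p$. The estimator $\hat\tau_{\rm deg}$ attains this rate for all $\nu$ simultaneously.*

The worst rate occurs when the degree frequencies grow geometrically, $\nu_d\propto\sigma^{(\Delta-d)/\Delta}$.

### 6.3 ANONYMOUS INTERFERENCE IS NOT ENOUGH

**Proposition 6.4.** *Let $\Delta\ge2$, $100\Delta\le D\le n/100$ and $\iota=0$. If A4 is replaced by anonymous interference, every design and estimator has worst-case mean squared error at least $1/6400$.*

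## 7 CONCLUSION

For bounded, degree-balanced linear spillovers on source-driven edges, one observed network can suffice to estimate the GATE. The optimal accuracy is set by the steepest rise in the degree distribution, and its worst case is given by Corollary 6.2.

The results have several limitations. The lower bounds use directed networks with $D\ge100\Delta$, and we have not determined the sharp exponent for smaller $D$. Theorem 6.3 and Proposition 6.4 use noise shared through common neighbours, which A2 permits; Theorem 6.1 uses no noise. The estimator is generally biased, its constants are not optimized, and we have not evaluated it empirically.

## A PROOFS

### A.1 UPPER BOUNDS

The following variance bound is standard.

**Lemma A.1.** *Under the Bernoulli design, let $F_i$ be a square-integrable function of $(Z_j,U_j)_{j\in\mathcal N_i\cup\{i\}}$. Then*
$$\operatorname{Var}\Big(\frac1n\sum_iF_i\Big)\le\frac{2\sigma^2}{n}\sum_i\operatorname{Var}F_i.$$

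*Proof.* Take the orthogonal Hoeffding decomposition $F_i=\sum_SF_{i,S}$ with respect to the independent pairs $(Z_j,U_j)$. The term $F_{i,S}$ vanishes unless $S\subseteq\mathcal N_i\cup\{i\}$. For nonempty $S$, this inclusion holds for at most $D+1\le2D$ indices $i$. Hence $\mathbb E(\sum_iF_{i,S})^2\le2D\sum_i\mathbb EF_{i,S}^2$. Sum over nonempty $S$. □

**Proof of Proposition 5.1** The number $\beta_i$ is a convex combination of two mean potential outcomes, so $|\beta_i|\le1$.

Put $x=(w-q)/p$, so that $x^K=\sum_kV_k(K)w^k$ and $q+px=w$. By independence,
$$\mathbb E\,x^{K_i}=w^{d_i},\qquad \mathbb E[Z_jx^{K_i}]=(w-q)w^{d_i-1}\quad(j\in\mathcal N_i).$$
Since $Z_i$ is independent of $K_i$,
$$\mathbb E[Y_ix^{K_i}]=\beta_iw^{d_i}-qs_iw^{d_i-1},\tag{2}$$
where the last term is zero if $d_i=0$. Comparing coefficients of $w^k$ gives both first-moment identities.

For $d=d_i\ge k$, use $\binom dK\binom Kk=\binom dk\binom{d-k}{K-k}$ and $\binom Kk\le\binom dk$ to get
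$$\mathbb E\,V_k(K_i)^2=\sum_{K=k}^d\binom dK\binom Kk^2p^{-K}q^{d+K-2k}\le\binom dk^2p^{-k}q^{d-k}\Big(1+\frac qp\Big)^{d-k}\le\Big(\frac4p\Big)^{d}.$$
For $d<k$ the second moment is zero. □

**Proof of Theorem 5.2** Let $\xi$ be $4\Delta$ times the largest of the $2\Delta+1$ errors $|\hat\nu_k-\nu_k|$ for $k\le\Delta$ and $|\hat m_k-m_k|$ for $k<\Delta$. Lemma A.1 and Proposition 5.1 give
$$\mathbb E\,\xi^2\le96\Delta^3(4/p)^\Delta\sigma^2.\tag{3}$$

Define $\Phi_0$ like $\Phi$, with $m_k,\nu_k$ in place of their estimates. Then $|\Phi-\Phi_0|\le\xi$ on $[-2,2]$, and $\Phi_0(c)\le0$ by (1). Therefore $\Phi_0(\hat c)\le2\xi$. Set $\eta=q|\hat c-c|/2\le2$. The triangle inequality and (1) yield
$$(k+1)\,\eta\,\nu_{k+1}\le\nu_k+\xi,\qquad0\le k<\Delta.\tag{4}$$

By the definition of the estimator,
$$|\hat\tau_{\rm deg}-\tau|\le|\hat a-\bar a|+|c|\,|\hat d-\bar d|+\min\{4,\,2\Delta\eta/q\}.\tag{5}$$
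The estimator $\hat a$ is unbiased. So is $\hat d$ before truncation, and truncation reduces its error. By Lemma A.1 and $c^2\bar d\le4$, the first two terms of (5) have second moments at most $2\sigma^2/(pq)$ and $8\sigma^2/p$. Since $\sigma^2\le\min\{r,\rho(\nu)^2\}$, only the last term remains.

For (b), apply (3) and (4) at the $k$ minimizing $(\nu_k+\sigma)/\nu_{k+1}$. If that minimum exceeds one, bound the last term by $4$.

For (a), put $\zeta=\min\{\eta,1/\Delta\}$. The sequence $k!\,\zeta^k$ is nonincreasing on $0\le k\le\Delta$ and starts at one. Multiply (4) by $k!\,\zeta^k$ and use induction to obtain
$$d!\,\zeta^d\nu_d\le\nu_0+d\xi,\qquad 0\le d\le\Delta.$$
Summing over $d$,
$$(\Delta\zeta/e)^\Delta\le\Delta!\,\zeta^\Delta\le(\Delta+1)(\iota+\Delta\xi)\le2\Delta^2(\iota+\xi).$$
By (3), $\mathbb E(\iota+\xi)^2\le194\Delta^3(4r/p)^\Delta$. Jensen's inequality now gives
$$\mathbb E(\Delta\zeta)^2\le e^2\,(776\Delta^7)^{1/\Delta}\,\frac{4r}p.$$
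The factor $(776\Delta^7)^{1/\Delta}$ is bounded uniformly in $\Delta$. The last term of (5) is at most $4\Delta\zeta/q$, which proves (a). □

### A.2 REDUCTION TO INDEPENDENT BLOCKS

Assume $100\Delta\le D\le n$. Write TV for total variation distance and $H^2(P,P')=\sum(\sqrt P-\sqrt{P'})^2$. We use the standard facts that $\mathrm{TV}\le H$, that $H^2\le\chi^2$, and that $H^2$ is subadditive over products.

We also use Theorem 4 of Diaconis and Freedman [1980]: for an urn with $N$ balls of two colours, the colour sequences of $k$ draws with and without replacement are within TV distance $2k/N$.

**Block Priors** Fix a split of the units into halves $S_1,S_2$ whose sizes differ by at most one. Each has at least $0.49n$ units. Cut $S_\ell$ into $\lceil|S_\ell|/D\rceil$ blocks of at most $D$ units. There are at most $3/\sigma^2$ blocks in total.

Give each block $\Delta$ *slots*. Fill the slots of the blocks in $S_\ell$ with distinct *sources*, drawn uniformly from the other half. This uses at most $1.51n\Delta/D$ units, which is less than $4\%$ of that half.

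A *block prior* may first draw a parameter for each half, independently. It then draws a type for each block, independently given these parameters and independently of the sources. A type specifies:

- which slots are *linked*;
- a rule producing an outcome $Y$ from the number $K$ of linked slots with a treated source.

The rule may use the noise $U_j$ of the first linked source, where the $U_j$ are independent and uniform on $[0,1]$.

All units in the block have outcome $Y$, and their neighbourhood is the set of linked sources. We set $A_{ij}(0)=0$. The resulting network has no loops, in-degrees at most $\Delta$ and out-degrees at most $D$.

For an assignment $z$, let $q_\ell$ be the untreated fraction of the half that supplies the sources of $S_\ell$. The *idealized experiment at $z$* treats each slot in $S_\ell$ independently with probability $1-q_\ell$, and reports $(K,Y)$ for every block.

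**Lemma A.2.** *Fix a design, a class of populations, a set $\mathcal E$ of assignments, a number $\tau_0>0$, and two block priors on the same split. Let $\mathcal G_0$ be the event that the population is in the class and $\tau=0$. Let $\mathcal G_1$ be the event that it is in the class and $\tau\ge\tau_0$. Suppose that*

1. *$\mathbb P_0(\mathcal G_0^c)+\mathbb P_1(\mathcal G_1^c)\le0.05$, and*
2. *for every $z\in\mathcal E$, the two idealized laws are within TV distance $1/2$.*

*Then every estimator has worst-case risk over the class at least $\mathbb P(Z\in\mathcal E)\,\tau_0^2/100$.*

*Proof.* Fix $z\in\mathcal E$. The actual treatments of the slots are drawn without replacement. By the urn bound, the actual and idealized laws of the block summaries $(K,Y)$ differ by at most $2\cdot0.08$ under either prior.

Condition on the types, the slot treatments and the outcomes. The observed neighbour sets are then uniformly random disjoint sets of treated units from the supplying halves, with the reported sizes $K$. So the full data are generated from the summaries by the same kernel under both priors. The two laws of the full data are therefore within TV distance $0.5+0.32$.

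It follows that
$$\mathbb P_0(\hat\tau\ge\tau_0/2,\ \mathcal G_0\mid z)+\mathbb P_1(\hat\tau<\tau_0/2,\ \mathcal G_1\mid z)\ge1-0.82-0.05=0.13.$$
On each of these events the squared error is at least $\tau_0^2/4$. The assignment is independent of the population, so averaging over $z$ and the two priors proves the claim. □

### A.3 PROOF OF THEOREM 6.1

**Step 1: find a scale on which the design puts mass.** Let $u(z)$ be the untreated fraction of the population, and let $J=\lfloor\log_2(1/r)\rfloor$. Partition the assignments into
$$\mathcal E_v=\{2^{-v-1}<u\le2^{-v}\}\quad(0\le v<J),\qquad\mathcal E_J=\{u\le2^{-J}\}.$$
Some $v$ satisfies $\mathbb P(Z\in\mathcal E_v)\ge2^{-v-1}$. Fix it and set $Q=3\cdot2^{-v}\in[3r,3]$. On $\mathcal E_v$, every split has $q_1,q_2\le Q$.

If $v=J$, then $Q<6r$. Take any split and put $\mathcal E=\mathcal E_J$.

If $v<J$, every $z\in\mathcal E_v$ has at least $nr\ge D\ge100$ untreated units. Under a uniformly random split, the untreated count of a half has mean $\mu\ge49$ and variance at most $\mu$. By Chebyshev's inequality, both halves have untreated fraction at least $u/2$ with probability at least $1-8/49>1/2$. By averaging, there is a fixed split for which
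$$\mathcal E=\mathcal E_v\cap\{q_1,q_2\ge Q/12\}$$
has at least half the probability of $\mathcal E_v$.

In both cases $\mathbb P(Z\in\mathcal E)\ge Q/12$.

**Step 2: construct one slot.** Put $M=10^6$ and $L=\lceil M\sqrt{Q/r}\rceil\le2M\sqrt{Q/r}$. Define probability mass functions on the integers by
$$f_0(y)=\frac2L\sin^2\Big(\frac{\pi y}L\Big)\,\mathbb I[1\le y\le L-1],\qquad f_1(y)=f_0(y+1),$$
and let $h=f_0-f_1$. The sine is 1-Lipschitz, so $H^2(f_0,f_1)\le2\pi^2/L^2\le20/L^2$. Factoring $h$ as a difference of squares gives
$$\sum_y\frac{h(y)^2}{\max\{f_0(y),f_1(y)\}}\le\frac{80}{L^2},\qquad\|h\|_1\le\frac9L,\tag{6}$$
where $0/0=0$.

For $t\in[-2,2]$, let $g_t=Q(2|h|+th)$. Then $0\le g_t\le4Q|h|$. Since $h$ sums to zero, the total mass $\gamma$ of $g_t$ does not depend on $t$, and
$$\gamma=2Q\|h\|_1\le18\sqrt{Qr}/M\le32\sqrt r/M.\tag{7}$$

Under prior $\theta\in\{0,1\}$, each half draws $t$ uniformly from $[-2,2]$. Each slot receives a *level* $y\in\{0,\dots,L-1\}$ and is

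- linked with level $y$ with probability $f_\theta(y)/(1+\gamma)$;
- unlinked with level $y$ with probability $g_t(y)/(1+\gamma)$.

The outcome of a block is
$$Y=\frac{\text{sum of its }\Delta\text{ levels}+\theta K}{\Delta L}\in[0,1].$$
These outcomes are deterministic, with $a_i=0$ and $c_{ij}=\theta/(\Delta L)$.

In the idealized experiment, give each slot the *record* $(\kappa,y+\theta\kappa)$, where $\kappa$ indicates that it is both linked and treated. The records of a block determine $(K,Y)$. A record in $S_\ell$ has law $W_{\theta,t}/(1+\gamma)$, where
$$W_{\theta,t}(1,\cdot)=(1-q_\ell)f_0,\qquad W_{\theta,t}(0,\cdot)=q_\ell f_\theta+g_t.$$
Since $f_1=f_0-h$,
$$W_{1,t}=W_{0,t'}\qquad\text{when }t'=t-q_\ell/Q.\tag{8}$$

For $z\in\mathcal E$ the shift $q_\ell/Q$ is at most one. We can therefore couple the parameters of the two priors so that (8) holds in both halves with probability at least $(3/4)^2=9/16$.

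**Step 3: combine the slots and control isolated units.**

*Case $\iota\ge\sigma$.* Draw the slots of each block independently. By (8), the idealized laws are within TV distance $7/16$. Here $r=\iota^{2/\Delta}$, so (7) gives $\mathbb E\,\nu_0\le\gamma^\Delta\le32\iota/M$. Under each prior, $\nu_0>\iota$ therefore has probability at most $32/M$.

*Case $\iota<\sigma$.* Draw the slots of each block independently, conditioned on at least one being linked. Then $\nu_0=0$ always.

Suppose (8) holds, and call the common measure $W$. Let $G_t$ be the measure $g_t$ placed on records with $\kappa=0$. The two laws of a block's records are
$$\frac{W^{\otimes\Delta}-G_t^{\otimes\Delta}}{(1+\gamma)^\Delta-\gamma^\Delta}\qquad\text{and}\qquad\frac{W^{\otimes\Delta}-G_{t'}^{\otimes\Delta}}{(1+\gamma)^\Delta-\gamma^\Delta}.$$
The denominator is at least one. Compare each numerator with $W^{\otimes\Delta}$, using $(\sqrt a-\sqrt{a-b})^2\le b^2/a$ for $0\le b\le a$. The triangle inequality for $H$ shows that the two laws satisfy
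$$H^2\le4\lambda^\Delta,\qquad\text{where }\lambda=\max_{s\in\{t,t'\}}\sum_y\frac{g_s(y)^2}{W(0,y)}.$$

By the two representations in (8), $W(0,\cdot)$ dominates each of $q_\ell f_0$, $q_\ell f_1$, $g_t$ and $g_{t'}$.

- If $v<J$, then (6) and $q_\ell\ge Q/12$ give
$$\lambda\le\frac{16Q^2\cdot80}{q_\ell L^2}\le\frac{15360\,r}{M^2}\le\frac{45r}M.$$
- If $v=J$, then (7) and $Q<6r$ give $\lambda\le\gamma\le45r/M$.

Since $r^\Delta=\sigma^2$, each block contributes at most $180\sigma^2/M$ to $H^2$. All blocks together contribute at most $540/M$. Adding the probability that the coupling fails, the idealized laws are within TV distance $7/16+\sqrt{540/M}<1/2$.

**Step 4: separate the effects.** Under prior $0$, $\tau=0$. Under prior $1$, $\tau=\bar d/(\Delta L)$. In both cases of Step 3 a slot is unlinked with probability at most $\gamma$, since the conditioning only lowers this probability. Markov's inequality gives $\mathbb P_1(\bar d<\Delta/2)\le2\gamma\le64/M$.

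Lemma A.2 therefore applies with $\tau_0=1/(2L)$. The worst-case risk is at least
$$\frac Q{12}\cdot\frac1{400L^2}\ge\frac r{19200M^2}.\qquad\square$$

### A.4 PROOF OF THEOREM 6.3

Write $\rho=\rho(\nu)$.

**Upper bound.** Apply (4) to the true degree distribution $\nu'$. Since $\eta\le2$ and $\|\nu'-\nu\|_\infty\le10\sigma$, we get $\eta\nu_{k+1}\le\nu_k+30\sigma+\xi$. Now use (3) and (5) as in the proof of Theorem 5.2(b).

**Lower bound.** Set $\omega_d=(\nu_d+\sigma/\Delta)/(1+\sigma)$ for $1\le d\le\Delta$, and $\omega_{\Delta+1}=0$. The definition of $\rho$ gives
$$\rho\,\omega_1\le2\sigma,\qquad\rho\,\omega_{d+1}\le2\Delta\,\omega_d\quad(1\le d\le\Delta).\tag{9}$$

Take any split. Under both priors, a block draws $d\sim\omega$ and links its first $d$ slots. We have $\|\omega-\nu\|_\infty\le\sigma$ and
$$\mathbb E\|\nu'-\omega\|_2^2\le\sum_{\text{blocks }B}(|B|/n)^2\le\sigma^2.$$
Hence $\|\nu'-\nu\|_\infty>10\sigma$ has probability at most $1/81$ under each prior.

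Outcomes take the values $\pm1$. Their mean is zero under prior $0$. Under prior $1$ it is $b_d+cK$, where
$$c=\epsilon\rho,\qquad b_d=-cd+qc(d+1)\frac{\omega_{d+1}}{\omega_d}.$$
By (9), $|b_d+cK|\le3\epsilon\Delta^2$, so this is a valid mean for $0<\epsilon\le1/(3\Delta^2)$. Both priors satisfy A4. Under prior $0$, $\tau=0$, and under prior $1$, $\tau=c\bar d\ge\epsilon\rho$.

Let $\mathcal E=\{|q_\ell-q|\le3/\sqrt n\text{ for }\ell=1,2\}$. By Chebyshev's inequality it has probability at least $1/2$. On it, $q_\ell\ge q/2$.

In the idealized experiment put $w=q_\ell+(1-q_\ell)x$. Both priors have $\mathbb E\,x^K=\sum_d\omega_dw^d$. The calculation behind (2) gives
$$\mathbb E_1[Yx^K]=\sum_d\omega_d\big[(b_d+cd)w^d-cq_\ell d\,w^{d-1}\big]=-cq_\ell\omega_1+c(q-q_\ell)\sum_{d\ge2}d\,\omega_dw^{d-1}.$$
As polynomials in $x$, $q_\ell w^{d-1}\le w^d$ coefficientwise. So the coefficient of $x^k$ in the last sum is at most $\Delta\,\mathbb P(K=k)/q_\ell$. Also $\mathbb P(K=0)\ge q_\ell^\Delta$. For one block, therefore,
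$$\chi^2=\sum_k\frac{\big(\mathbb E_1[Y\,\mathbb I[K=k]]\big)^2}{\mathbb P(K=k)}\le\frac{2c^2\omega_1^2}{q_\ell^\Delta}+\frac{2c^2\Delta^2(q-q_\ell)^2}{q_\ell^2}\le\epsilon^2\sigma^2\Big[8\Big(\frac2q\Big)^\Delta+\frac{72\Delta^2}{q^2}\Big],$$
where the last step uses (9) and $1/n\le\sigma^2$.

There are at most $3/\sigma^2$ blocks. A small enough $\epsilon=\epsilon(\Delta,p)$ thus makes the total $H^2$ at most $1/4$. Lemma A.2 gives risk at least $\epsilon^2\rho^2/200$. □

### A.5 PROOF OF PROPOSITION 6.4

Take any split. Each half draws $t$ uniformly from $[-1,1]$, and each block has degree one or two with equal probability. Under prior $\theta\in\{0,1\}$, outcomes take the values $\pm1$, with mean $t$ at degree one and mean $\theta(K-2)/4$ at degree two. Interference is anonymous and no unit is isolated.

With $w=q_\ell+(1-q_\ell)x$, the idealized experiment has
$$\mathbb E\,x^K=\tfrac12(w+w^2),\qquad\mathbb E[Yx^K\mid t]=\tfrac12\big(t-\theta q_\ell/2\big)w.$$
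These two polynomials determine the law of $(K,Y)$. Changing $\theta$ is therefore equivalent to shifting $t$ by at most $1/2$. Coupling $t$ in both halves bounds the TV distance by $7/16$ for every assignment.

Finally, $\tau=\theta\nu_2/2$, and Chebyshev's inequality gives $\mathbb P(\nu_2<1/4)\le4\sigma^2\le0.04$. Apply Lemma A.2 with $\mathcal E=\{0,1\}^n$ and $\tau_0=1/8$. □
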